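# Priced Exploration to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many Bernoulli arms and a uniform prior, the optimal Bayes regret is $\sqrt{2T}$ to leading order. We determine its complete asymptotic expansion, with error $O(T^\delta)$ for any $\delta>0$. All terms are explicit, apart from one coefficient that is the value of a Brownian stopping problem. The expansion is attained by an expected-improvement gate at the horizon price, combined with a sequential test. It is complete for every regular prior with tail exponent $\alpha\le1$, and it holds with a polynomial remainder for $\alpha>1$. We also show that a greedy host with a constant override rate keeps the optimal leading constant under every prior with a polynomial tail.

## 1 Introduction

Regret theory for large action spaces usually stops at the leading term. Osband [1] studies an infinite reservoir whose prior has an upper tail of order $y^\alpha$. When one pull reveals an arm's value, a horizon-priced expected-improvement gate has the optimal order of regret, $T^{\alpha/(\alpha+1)}$. When pulls return only Bernoulli rewards, the leading constant is also known [2, 3, 4]. That constant comes from an idealized problem in which the first failure reveals the arm. It does not measure the remaining cost of learning.

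We compute this cost to every polynomial order. For the uniform prior, put $N=\sqrt{2T}$ and $u_k=((k+2)!/N)^{1/(k+1)}$. For every $m\ge1$, the optimal regret is

$$
R_T^*=N+2^{-2/3}\kappa N^{1/3}+\sum_{k=1}^m\frac1{u_k}\Big(k+1-\frac{k+2}{k+3}\,u_{k+1}\Big)+O\big(N^{1/(m+2)}\big). \tag{1}
$$

Here $\kappa$ is a universal constant. The $k$th summand is the cost of the decision taken at an arm's $k$th failure. The $\kappa$ term is the cost of arms that lie close to the reservation value.

The paper has three contributions. First, we solve two one-arm problems, screening and verification, to the accuracy that (1) needs (Sections 3.1 and 3.2). Second, we show that their costs add, even against policies that return to old arms. This gives the expansion and a policy that attains it (Section 3.3). Third, we treat a greedy host with noisy rewards, under only the tail hypothesis of [1] (Section 3.4).

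## 2 Algorithm

### 2.1 Setting

Arms $a=1,2,\dots$ have i.i.d. failure probabilities $\mu_a\in(0,1]$. Each pull of arm $a$ fails independently with probability $\mu_a$. Regret is $R_T=\mathbb E\sum_{t\le T}\mu_{A_t}$. Its infimum over all policies is $R_T^*$. Policies know $T$ and the prior, and they may randomize and revisit arms.

Let $p(z)=\Pr(\mu\le z)$ and $v(z)=\mathbb E(z-\mu)^+$. Define $y_T$ and $N_T$ by
$$v(y_T)=1/T,\qquad N_T=Ty_T .$$
In the notation of [1], $1-y_T$ is the reservation value at gate price $\lambda=L/T$, where $L$ is the surprisal cap.

**Assumption 1 (Regular tail).** Near zero the prior has density $c\alpha z^{\alpha-1}(1+O(z))$, with $c,\alpha>0$.

Every Beta prior qualifies. The assumption is in force except in Theorem 2. It gives
$$N_T=((\alpha+1)/c)^{1/(\alpha+1)}\,T^{\alpha/(\alpha+1)}(1+O(y_T)).$$
For the uniform prior, $N_T=\sqrt{2T}$.

### 2.2 Definition

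Fix a depth $m\ge2$. For $N>0$, define
$$
u_k=\Big(\frac{\Gamma(k+\alpha+2)}{N}\Big)^{\frac1{k+\alpha}},\qquad
A_m(N)=\sum_{k=1}^m\frac{\Gamma(k+\alpha+1)}{k!\,u_k^{\alpha}}\Big(1-\frac{\alpha(k+\alpha+1)\,u_{k+1}}{(k+\alpha)(k+\alpha+2)}\Big).
$$
Noise makes inspection more expensive, so the policy lowers its baseline from $1-y_T$ to $1-y$. From now on,
$$N=N_T+A_m(N_T),\qquad y=N/T,\qquad p=p(y),\qquad x=(y-\mu)^+ .$$
Let $S_k$ be the pull on which an arm fails for the $k$th time, and let $Z_k=\mathbb E[Tx\mid S_k]$. This is $T$ times the posterior expected improvement over the baseline. The gate at price $L/T$ is therefore $Z_k\ge1$.

Set $\omega=\log N$, $t_0=\omega^{40}$, $t_1=\omega N^{2/3}$ and $\theta_0=\omega^{-18}$. Round $t_0$ and $t_1$ up to multiples of $y$.

**Algorithm 1 (Gate and verify).** Pull a fresh arm until one of these rules discards it. Then start again with another fresh arm.

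1. *Gate.* At the $k$th failure, for $k\le m$, discard if $Z_k<1$.
2. *Curtail.* Discard at failure number $\lceil3t_0\rceil$ if it occurs within $t_0/y$ pulls.
3. *Verify.* Discard at pull $\tau^\star/y$, where $\tau^\star$ is the test in Proposition 2.

## 3 Why It Works: Screening and Verification

Constants may depend on the prior and on $m$. The notation $\tilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-r})$ for every $r$. Write
$$\gamma=\frac1{\alpha+1},\qquad D=N^{\alpha/(\alpha+1)},\qquad \mathcal E=N^{\alpha/(\alpha+m)}+N^{1-1/\alpha}.$$

### 3.1 Poor Arms Drop Out Early

At a failure, continuing costs one more failure, while discarding forfeits $Z_k$. The gate pays $\zeta_k=\min(1,Z_k)$. No other screening rule does appreciably better. Let $I(n)=\mathbf 1\{n<\min(S_{m+1},1/y)\}$ indicate an early stop.

**Proposition 1 (Screening cost).**

(a) $\displaystyle\sum_{k=1}^m\mathbb E\Big[\zeta_k\prod_{j<k}\mathbf 1\{Z_j\ge1\}\Big]\le pA_m(N)+\tilde O(p\mathcal E)$.

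(b) Uniformly over stopping times $1\le n\le T$ and over $0\le\delta\le\delta_0:=\mathbb E\mu/4$,
$$\mathbb E\big[(\mu-2y)^+n+(1-\delta)TxI(n)\big]\ge1+pA_m(N)-O(\delta pD)-\tilde O(p\mathcal E).$$

Appendix B gives the proof.

### 3.2 Borderline Arms Cost Time

Write $\mu=y(1+\theta)$, and measure time as $t=ny$ after $n$ pulls. A *test* is a possibly randomized stopping time $\tau\in[0,\infty]$. A finite value discards the arm, and $\tau=\infty$ keeps it. The loss and its capped version are
$$
\Lambda(\theta,\tau)=\begin{cases}\gamma\tau+N\theta^-,&\tau<\infty,\\ N\theta^+,&\tau=\infty,\end{cases}
\qquad
\bar\Lambda(\theta,\tau)=\begin{cases}\gamma\min(\tau,t_1)+N\theta^-,&\tau<\infty,\\ \min(N\theta^+,t_1),&\tau=\infty.\end{cases}
$$
Time is charged only on a discard, because it then delays a better arm. For a weight $w$, let
$$V_w(\tau)=\int_{-\theta_0}^{\theta_0}w(\theta)\,\mathbb E_\theta\Lambda(\theta,\tau)\,d\theta .$$
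Define $\bar V_w$ in the same way from $\bar\Lambda$.

The limiting problem observes a unit-variance Brownian motion with drift $\theta$. Define
$$
\kappa_M=\inf_\tau\int_{-M}^M\mathbb E_\theta\big[(\tau+\theta^-)\mathbf 1\{\tau<\infty\}+\theta^+\mathbf 1\{\tau=\infty\}\big]d\theta,\qquad\kappa=\lim_{M\to\infty}\kappa_M .
$$

**Proposition 2 (Verification cost).** We have $0<\kappa<\infty$. There is a Bernoulli test $\tau^\star$ such that, for each fixed real $C$ and $w=1+C|\theta|$, both $\inf_\tau\bar V_w(\tau)$ and $V_w(\tau^\star)$ equal
$$\kappa\gamma^{2/3}N^{1/3}+\tilde O(1+yN^{1/3}).$$
This test takes values in $[t_0,t_1]\cup\{\infty\}$. It equals $t_0$ if at least $3t_0$ failures have occurred by then. Up to negligible probability, it equals $t_0$ when $\theta>\theta_0$ and $\infty$ when $\theta<-\theta_0$.

A weak limit would leave an error of $o(N^{1/3})$ and hide all later terms. Appendix C obtains the polylogarithmic error from a Skorokhod embedding and an occasional retest.

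### 3.3 The Regret Expansion

**Theorem 1 (Prior-tail regret to all orders).** Under Assumption 1, let $b=\alpha(\alpha+1)^{-2/3}\kappa$. For every $m\ge2$,
$$
R_T^*=N_T+A_m(N_T)+bN_T^{1/3}+\tilde O\big(N_T^{\alpha/(\alpha+m)}+N_T^{1-1/\alpha}\big).
$$
The regret of Algorithm 1 satisfies the same formula.

*Proof sketch.* The shift in the baseline pays for screening. The search examines about $1/p$ arms, and verification costs $pbN^{1/3}$ per arm. For the lower bound, an arm is treated as discarded when the next good arm is opened. The value of that next arm is independent of the past, which fixes the price of delay. Appendix D gives the proof.

For $\alpha\le1$, the remainder is $O(T^\delta)$ once $m$ is large enough. In this range, revisiting arms and reading the clock are together worth less than any power of $T$. Equation (1) is the case $\alpha=c=1$ at depth $m+2$. With $N_T=\sqrt{2T}$, it begins
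$$
R_T^*=N_T+2\Big(\frac{N_T}6\Big)^{1/2}+\Big(\frac3{24^{1/3}}+\frac\kappa{2^{2/3}}\Big)N_T^{1/3}+4\Big(\frac{N_T}{120}\Big)^{1/4}+5\Big(\frac{N_T}{720}\Big)^{1/5}+O(N_T^{1/6}).
$$

### 3.4 A Greedy Host Keeps the Leading Constant

A host–override policy tosses an independent coin in each round. With probability $\varepsilon$ the override chooses the arm. Otherwise the host plays an arm with the highest posterior mean reward.

**Theorem 2 (Greedy host with noisy rewards).** Assume only that $c_-z^\alpha\le p(z)\le c_+z^\alpha$ for small $z$, with $c_\pm>0$. Every policy has $R_T\ge N_T-\tilde O(1+N_T^{1-1/\alpha})$. There is an override, gated at price $L/T$, such that uniformly in $\varepsilon\in(0,1]$,
$$R_T\le N_T+\tilde O\Big(\varepsilon^{-1}N_T^{\max\{\alpha/(\alpha+1),\,2/3\}}\Big).$$

The revealed-value bound in [1] is $O(\varepsilon^{-1/(\alpha+1)}N_T)$, at a price of order $L/(\varepsilon T)$. Theorem 2 shows that a constant override rate changes neither the price nor the leading constant. Appendix E gives the proof.

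## 4 Limitations and Open Problems

For $\alpha>1$, the expansion stops at order $N_T^{1-1/\alpha}$. We do not compute the terms beyond it. We also have no closed form for $\kappa$.

The series is asymptotic for each fixed $m$. We have not optimized the logarithmic factors, and we make no claim about short horizons.

Our policies use the prior, the horizon and a fixed baseline. The original delight-gated algorithm has a moving baseline and an annealed override rate. Its regret is not settled here.

## 5 Related Work

Berry et al. [2] proved the $\sqrt{2T}$ lower bound for the uniform prior. Bonald and Proutière [3] matched it with a two-target rule and treated polynomial tails. Their finite-time bound, with a failure target of order $T^{1/6}$, gives $\sqrt{2T}+O(T^{1/3})$. Chan and Hu [4] proved first-order optimality for more general rewards and identified the equation $v(y_T)=1/T$. These are the closest published results that we know. The idea of screening quickly before testing carefully comes from [3, 4].

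Wang et al. [5], Bayati et al. [6], and Overman and Bayati [7] give rates up to logarithms for optimistic, greedy and softmax policies.

Reservation values are due to Weitzman [8]. The priced gate and the host–override form come from [1]. Our regret identity amortizes inspection costs in the manner of Kleinberg, Waggoner and Weyl [9]. Appendix B proves a one-arm form of the stay-with-a-winner principle [10].

The problem defining $\kappa$ is a one-sided variant of Chernoff's test for the sign of a drift [11]. Comparing stopping problems through a Skorokhod embedding is an established method [12].

## 6 Conclusion

Noise adds two costs to reservation search: screening many poor arms and verifying a few borderline ones. For the uniform prior, and for every regular tail with $\alpha\le1$, these costs explain the Bayes regret to every polynomial order. The horizon-priced gate handles the first of them optimally at that precision.

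## A Bernoulli Technical Lemmas

Throughout, $T$ is large, and $C,c_0$ are positive constants that may change between lines. We have $p=cy^\alpha(1+O(y))\asymp1/N$ and $v(y)=\gamma py(1+O(y))$. On $|\theta|\le1/2$, the prior density of $\theta$ is $\alpha p(1+O(|\theta|+y))$.

Each of $1$, $Ny$, $D^2/N$ and $DN^{-2/3}$ is $O(\mathcal E)$. Every $\tilde O(\mathcal E)$ term is $o(D)$. Since $Tv(y)-1=T\int_{y_T}^yp(z)\,dz$ and $y/y_T=1+O(D/N)$,
$$Tv(y)=1+pA_m(N)+O(p\mathcal E). \tag{2}$$

Put $s_k=u_k/y$ and $\beta_k=c\alpha\Gamma(k+\alpha)/\Gamma(k)$. Then $1\ll s_1\ll s_2\ll\dots\ll1/y$.

**Lemma 1 (Failure times).** The martingale $Z_k$ is nondecreasing in $S_k$. The law of $S_{k+1}$ given $S_k$ is stochastically increasing in $S_k$. For fixed $j>k$,
$$\Pr(S_k=s)=\beta_ks^{-\alpha-1}(1+O(1/s)), \tag{3}$$
$$\mathbb E[Z_k;S_k=s]=\beta_ks^{k-1}s_k^{-k-\alpha}(1+O(1/s+sy))\quad(s\le1/y), \tag{4}$$
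$$\mathbb E[\zeta_j;S_k=s]\le Cs^{k-1}s_k^{-k-\alpha}u_j^{j-k}. \tag{5}$$

*Proof.* The likelihood of $S_k=s$ is $\binom{s-1}{k-1}\mu^k(1-\mu)^{s-k}$. The posterior of $\mu$ therefore decreases with $s$ in likelihood-ratio order. This gives both monotonicity claims.

Integrating the likelihood against $c\alpha\mu^{\alpha-1}$ gives $\beta_k\Gamma(s)/\Gamma(s+\alpha+1)$. The density correction has relative size $O(1/s)$, and mass away from zero contributes an exponentially small amount. This proves (3). For (4), use $(1-\mu)^{s-k}=1+O(sy)$ on $\mu\le y$, together with
$$\int_0^y(y-\mu)\mu^{k+\alpha-1}d\mu=\frac{y^{k+\alpha+1}}{(k+\alpha)(k+\alpha+1)}.$$

Given $S_j=s'$, the earlier failures form a uniform subset of $\{1,\dots,s'-1\}$. Hence $\Pr(S_k=s\mid S_j=s')\le Cs^{k-1}/s'^k$. Using (4) below $s_j$ and (3) above it gives $\mathbb E[\zeta_jS_j^{-k}]\le Cs_j^{-k-\alpha}$. Finally, $(s_k/s_j)^{k+\alpha}\asymp u_j^{j-k}$. ∎

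In particular, for $S_k\asymp s_k$,
$$Z_k=(S_k/s_k)^{k+\alpha}(1+O(u_k+1/s_k)). \tag{6}$$

**Lemma 2 (The series).** If $s_k'=s_k(1+O(u_{k+1}+1/s_k))$ for each $k<m$, then
$$\sum_{k\le m}\mathbb E\zeta_k-\sum_{k<m}\mathbb E[\zeta_{k+1};S_k<s_k']=pA_m(N)+\tilde O(p\mathcal E).$$
Also $\mathbb E\zeta_m=O(p\mathcal E)$.

*Proof.* By (6) and monotonicity, $\zeta_k=1$ for $S_k\ge2s_k$. Summing the smaller of (3) and (4) below that point, and (3) above it, gives
$$\mathbb E\zeta_k=\beta_ks_k^{-\alpha}\Big(\frac1k+\frac1\alpha\Big)\big(1+\tilde O(u_k+1/s_k)\big).$$
For $s\ge s_k'$, we have $\Pr(S_k<s_k'\mid S_{k+1}=s)=(s_k'/s)^k(1+O(1/s_k))$. The same summation gives
$$\mathbb E[\zeta_{k+1};S_k<s_k']=\beta_{k+1}s_k^ks_{k+1}^{-k-\alpha}\Big(1+\frac1{k+\alpha}\Big)\Big(1+O\Big(u_{k+1}+\frac1{s_k}+\frac{u_k}{u_{k+1}}\Big)\Big).$$
The last error term accounts for $s<s_k'$.

Since $s_k^ks_{k+1}^{-k-\alpha}=y^\alpha u_k^{-\alpha}u_{k+1}/(k+\alpha+2)$, the main terms are those of $cy^\alpha A_m(N)$. The missing negative term at $k=m$ is $O(p\mathcal E)$. The errors are covered by
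$$u_k^{-\alpha}\big(u_k+1/s_k+u_{k+2}^2\big)=O(1+N^{1-1/\alpha}). \tag{7}$$
To check (7), note that its middle term is $yu_k^{-\alpha-1}=O(Ny)$. The other two terms have exponents $\frac{\alpha-1}{\alpha+k}$ and $\frac\alpha{\alpha+k}-\frac2{\alpha+k+2}$ in $N$. Both are nonpositive for $\alpha\le1$. Both are at most $\frac{\alpha-1}{\alpha+k}$ for $\alpha>1$. ∎

An early stop cannot distinguish among good arms.

**Lemma 3 (Early stops).** For every stopping time $n$,
$$\sup_{z\le2y}\mathbb E[I(n)\mid\mu=z]\le\frac Cp\,\mathbb E[I(n);\mu\le y/2]\le\frac C{Np}\,\mathbb E[TxI(n)].$$

*Proof.* When $I(n)=1$, there are at most $m$ failures and fewer than $1/y$ pulls. The likelihood ratio of any $z\le2y$ against any $\mu\in[y/4,y/2]$ is then at most $8^me$. That interval has prior mass of order $p$. Finally, $Tx\ge N/2$ when $\mu\le y/2$. ∎

## B Proof of Proposition 1: Screening

**Part (a).** By (6), $\{Z_k<1\}=\{S_k<s_k'\}$ for a threshold allowed in Lemma 2. Bound each product by its last factor and apply that lemma.

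**Part (b).** Replace $Tx$ by $(1-\delta)Tx$ in $Z_k$, and replace $N$ by $(1-\delta)N$ in $u_k$. Lemmas 1 and 2 hold uniformly under this change. The series $A_m$ changes by $O(\delta D)$.

*Counting failures.* Let $n'=n$ if $n<1/y$, and let $n'=\infty$ otherwise. Then $I(n)=\mathbf 1\{n'<S_{m+1}\}$. Given $\mu$, Wald's identity equates the mean of $\mu n$ with the mean number of failures. Also $\Pr(S_{m+1}>1/y)=O(p)$ and $\mathbb E\min(1,2y/\mu)=\tilde O(p+y)$. Therefore
$$\mathbb E[(\mu-2y)^+n]\ge\sum_{k=1}^{m+1}\Pr(n'\ge S_k)-\tilde O(p+y). \tag{8}$$
Since $p+y=O(p\mathcal E)$, it suffices to bound $\mathbb EZ_1-g$ from below, where
$$g=\mathbb E[Z_{m+1};n'\ge S_{m+1}]-\sum_{k=1}^{m+1}\Pr(n'\ge S_k).$$

*Stopping between failures does not help.* Set $G_{m+1}=Z_{m+1}$ and $G_k=(\mathbb E[G_{k+1}\mid S_k]-1)^+$. By Lemma 1, each $G_k$ is nondecreasing in $S_k$. Given $S_1,\dots,S_k$, the indicator of $n'\ge S_{k+1}$ is nonincreasing in $S_{k+1}$. Oppositely monotone functions of one variable are nonpositively correlated. Thus
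$$\mathbb E[G_{k+1}-1;\,n'\ge S_{k+1}]\le\mathbb E[G_k;\,n'\ge S_k].$$
Iterating gives $g\le\mathbb E[G_1-1;S_1\le s]$ for some $s\in[1,\infty]$.

Since $G_1$ is nondecreasing, the last expression is largest at $s=1$ or $s=\infty$. At $s=1$ it equals $-\mathbb E\mu$, because $Z_1<1$ there. Put $J_k=Z_k-G_k$. Using $\mathbb EZ_1\ge1-\delta_0$, we get
$$\mathbb EZ_1-g\ge1+\min\{3\delta_0,\ \mathbb EJ_1\}. \tag{9}$$

*Evaluating the recursion.* Let $\bar J_k=\mathbb E[J_{k+1}\mid S_k]$, so that $\bar J_m=0$. Then $J_k=\min\{Z_k,1+\bar J_k\}$. It follows that
$$\zeta_k+\bar J_k\mathbf 1\{Z_k\ge1+\bar J_k\}\le J_k\le\zeta_k+\bar J_k. \tag{10}$$
The upper inequality gives $\bar J_k\le\sum_{j=k+1}^m\mathbb E[\zeta_j\mid S_k]$. By (3) and (5), this is $O(u_{k+1})$ when $S_k\asymp s_k$.

The difference $Z_k-\bar J_k=\mathbb E[G_{k+1}\mid S_k]$ is nondecreasing. By (6), $\{Z_k<1+\bar J_k\}=\{S_k<s_k'\}$ for a threshold allowed in Lemma 2. Applying (5) to the terms with $j\ge k+2$ gives
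$$\mathbb E[\bar J_k;S_k<s_k']\le\mathbb E[\zeta_{k+1};S_k<s_k']+O(pu_k^{-\alpha}u_{k+2}^2).$$
Now take expectations in the lower inequality of (10) and sum over $k$. Lemma 2 and (7) give $\mathbb EJ_1\ge pA_m(N)-O(\delta pD)-\tilde O(p\mathcal E)$. This bound tends to zero, so (9) completes the proof. ∎

## C Proof of Proposition 2: Verification

We treat two experiments together. In the first, $X_t$ is a Brownian motion with drift $\theta$. In the second, $X_t$ is the number of failures minus $t$, for $t\in y\mathbb N$. Let $\mathcal L_t(\theta)$ be the likelihood ratio against $\theta=0$. In both experiments, Taylor expansion gives, for $|\theta|\le\theta_0$,
$$\log\mathcal L_t(\theta)=\theta X_t-\tfrac12\theta^2t+O\big((|\theta|+y)(\theta^2t+|\theta X_t|)\big). \tag{11}$$
In particular, $\log\mathcal L_t(\theta)\le2|\theta X_t|-\theta^2t/4$.

Let $\chi$ be the first $t\in[t_0,t_1]$ with $|X_t-\gamma t^2/N|\ge\omega\sqrt t$, or $t_1$ if there is none. The *corridor version* $\tau^\circ$ of a test $\tau$ discards at $\tau\vee t_0$ if this is less than $\chi$. Otherwise it decides at $\chi$: it discards if $X_\chi>\gamma\chi^2/N$ and keeps if not. Call such tests *corridor tests*, and write $\sigma\le t_1$ for the decision time. For $t_0\le t<\chi$ we have $|X_t|\le2\omega^{3/2}\sqrt t$.

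**Lemma 4 (Corridor tests suffice).** In either experiment, uniformly in $\tau$ and $|\theta|\le2\theta_0$,
$$\mathbb E_\theta\Lambda(\theta,\tau^\circ)\le\mathbb E_\theta\bar\Lambda(\theta,\tau)+t_0+1,$$
and $\sigma\le2t_0+\omega^4/\theta^2$ up to negligible probability. For all $|\theta|>\theta_0$, up to negligible probability, the test decides at $t_0$ and discards exactly when $\theta>0$.

*Proof.* By Chernoff and maximal inequalities, $|X_t-\theta t|\le\omega\sqrt t/2$ on $[t_0,t_1]$ outside a negligible event. The loss of $\tau^\circ$ is at most $t_1+N$, so that event contributes less than one.

Before the exit, $|\theta-\gamma t/N|\le3\omega/(2\sqrt t)$. This gives the bound on $\sigma$. It cannot hold near both $t_1/4$ and $t_1/2$, so $\chi<t_1$.

An exit above the corridor implies $N\theta>\gamma\chi$. An exit below implies $N\theta<\gamma\chi$. In both cases the forced decision loses $\min(\gamma\chi,N\theta^+)$. This is at most the capped loss of keeping, or of discarding at any time from $\chi$ on. Postponing a discard to $t_0$ adds at most $t_0$.

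The last claim follows from $\theta_0t_0\ge\omega^2\sqrt{t_0}$ and stochastic monotonicity in $\theta$. ∎

**Lemma 5 (Transfer).** Let $w,w'$ be weights of the form in Proposition 2. For each corridor test $\tau$ in either experiment, the other experiment has a test $\tau'$ with
$$V_{w'}(\tau')\le V_w(\tau)+\tilde O(1+yN^{1/3}).$$

*Proof.* **Embedding.** Work under $\theta=0$. Let $\Theta_0=0$. Let $\Theta_n$ be the first time that the Brownian increment since $\Theta_{n-1}$ leaves $(-y,1-y)$. The values at these times form the Bernoulli walk.

The gaps are i.i.d. with mean $y(1-y)$, and
$$\mathbb Ee^{\Theta_1}=\frac{\cos(\sqrt2(1/2-y))}{\cos(\sqrt2/2)}=1+O(y).$$
Hence $\mathbb E\Theta_1^j\le Cy\,j!$. Let $\Omega_0$ be the event on which

- $|\Theta_n-ny(1-y)|\le\omega^4\sqrt{ny}$ whenever $t_0/2\le ny\le2t_1$;
- the Brownian path stays within $\pm\omega^4\sqrt{t_0}$ up to time $2t_0$.

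Bernstein's inequality and the reflection principle give $\Pr_0(\Omega_0^c)\le e^{-c_0\omega^8}$.

A Brownian observer imitates a Bernoulli test by running it on the embedded walk. A Bernoulli observer imitates a Brownian test by sampling each path segment from its driftless law, given the observed exit side. It decides at the first $n$ with $\Theta_n\ge\sigma$. This extra randomization does not depend on $\theta$.

In both cases the imitator also stops, and keeps, at time $2t_1$ or when $\sup_{|\theta|\le\theta_0}\mathcal L_t(\theta)\ge e^{\omega^7}$. Its final likelihood ratio is therefore at most $2e^{\omega^7}$. All its losses, including those of the retest below, are polynomial in $N$. After changing measure to $\theta=0$, the contribution of $\Omega_0^c$ is negligible.

On $\Omega_0$ this safety stop is not used. Up to time $3t_0/2$ we have $\log\mathcal L_t\le2\theta_0|X_t|=O(\omega^6)$. At later times the corridor gives $|X_t|\le\omega^2\sqrt t$, so $\log\mathcal L_t\le4\omega^4$.

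**Relative error.** Let $(t,X)$ and $(t',X')$ be the decision points of the test and its imitator. On $\Omega_0$,
$$|X-X'|\le1,\qquad|t-t'|\le C(\omega^4\sqrt t+yt),\qquad|X'|\le2\omega^4\sqrt{t'}.$$
At the first point, let $\Phi=\int w\Lambda\mathcal L\,d\theta$ and $\nu=\int w\mathcal L\,d\theta$, with integrals over $|\theta|\le\theta_0$. Define $\Phi'$ and $\nu'$ likewise at the second point, using $w'$. Change of measure gives $V_w(\tau)=\mathbb E_0\Phi$.

For $|\theta|\le\omega^5/\sqrt t$, (11) shows that corresponding integrands agree up to a factor $1+O(\omega^{15}(t^{-1/2}+y))$. For larger $|\theta|$, both likelihood ratios are at most $e^{-c_0\omega^{10}}$. Put $\epsilon=\omega^{16}(t^{-1/2}+y)=o(1)$. Up to negligible terms,
$$(1-\epsilon)\Phi'\le\Phi,\qquad\nu'\le2\nu. \tag{12}$$

**A retest pays for the error.** Put $r=\omega^{-4}t'^{-1/2}$. The imitator's likelihood ratio is at least $c_0$ on $|\theta|\le r$. Either decision therefore has $\Phi'\ge c_0Nr^2$. The same ratio is at most $e^{4|\theta|/r}$ on all of $|\theta|\le\theta_0$.

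A *retest* observes for a further time $s=C_1/r^2$ and discards exactly when the new increment is positive. It gets the sign of $\theta$ wrong with probability at most $e^{-c_0\theta^2s}$. For a large constant $C_1$, its integrated loss is at most
$$2s\nu'+CN\int|\theta|e^{4|\theta|/r-c_0C_1\theta^2/r^2}d\theta\le2s\nu'+\Phi'/2 .$$
Let $\tau'$ replace the imitated decision by a retest with probability $2\epsilon$. Its integrated loss is at most $(1-\epsilon)\Phi'+4\epsilon s\nu'$. By (12),
$$V_{w'}(\tau')\le V_w(\tau)+\tilde O(1)\int_{-\theta_0}^{\theta_0}\mathbb E_\theta[\sqrt\sigma+y\sigma]\,d\theta+o(1).$$
By Lemma 4 and $\sigma\le t_1$, the integral is $\tilde O(1+yN^{1/3})$. ∎

*Proof of Proposition 2.* Put $h=(\gamma/N)^{1/3}$ and $M=\theta_0/h$. By Brownian scaling, the Brownian infimum of $V_1$ is $Nh^2\kappa_M$.

Take the corridor version of a nearly optimal Brownian test. By Lemma 4, its integrated loss over $|\theta|\le2\theta_0$ is at most $Nh^2\kappa_M+\tilde O(1)$. This argument applies to every large real $N$. Hence, for all large $M$,
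$$0\le\kappa_{2M}-\kappa_M\le(\log M)^C/M .$$
Summing over doublings gives $\kappa<\infty$ and $Nh^2\kappa_M=\kappa\gamma^{2/3}N^{1/3}+\tilde O(1)$.

For positivity, fix $\theta>0$ in the problem defining $\kappa$. The losses at drifts $\theta$ and $-\theta$ sum to at least $\theta[\Pr_\theta(\tau>\theta)+\Pr_{-\theta}(\tau\le\theta)]$. By the Neyman–Pearson lemma, this is at least $2\theta\Pr(\mathcal N(0,1)>\theta^{3/2})$. Thus $\kappa>0$.

By Lemmas 4 and 5, the Bernoulli infimum of $\bar V_w$ has the stated value. So does the infimum of $V_w$ over Bernoulli corridor tests. Let $\tau^\star$ minimize $V_{1+|\theta|}$ over these tests; a finite backward induction finds it. Both $V_1(\tau^\star)$ and $V_{1+|\theta|}(\tau^\star)$ have the stated value. Linearity in $w$ extends this to every $C$. The remaining properties hold for every corridor test. ∎

## D Proof of Theorem 1: The Expansion

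Since $N^{1/3}-N_T^{1/3}=O(DN^{-2/3})$, it suffices to prove upper and lower bounds of the form $N+bN^{1/3}+\tilde O(\mathcal E)$.

### D.1 Upper bound

Let $\tau$ now be the pull at which Algorithm 1 discards a given arm, ignoring the horizon. Put $q=\Pr(\tau=\infty)$ and $\bar\mu=\mathbb E[\mu\mid\tau=\infty]$. Then
$$q(T\bar\mu-N)=\mathbb E[Tx;\tau<\infty]+\mathbb E[N\theta^+;\tau=\infty]-Tv(y). \tag{13}$$

**The kept arm.** By (6), the gate discards at failure $k$ only if $S_k\le2s_k$. For $\mu\le y$, this has probability at most $(2u_k)^k=O(D/N)$. Curtailment only brings forward a discard that $\tau^\star$ would make.

Proposition 2 bounds the prior probability that $\tau^\star$ gets the sign of $\theta$ wrong by $O(pN^{-1/3})$. To see this, split at $|\theta|=N^{-1/3}$ and apply Markov's inequality above that level. With $\eta'=N^{-1/3}+D/N+y$, we obtain
$$q=p(1+O(\eta')),\qquad\bar\mu=y(1-\gamma+O(\eta')).$$
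Note that $\eta'N^{1/3}=O(\mathcal E)$.

**Time spent verifying.** Let $n_0=t_0/y$ and $\mathcal T=\{n_0<\tau<\infty,\ |\theta|\le\theta_0\}$. Let $Y$ be the total number of pulls of arms of type $\mathcal T$ before the first kept arm. It is a compound geometric sum, independent of the kept arm. Hence
$$\mathbb EY=\mathbb E[\tau;\mathcal T]/q=O(N^{1/3}/y),\qquad\mathbb EY^2\le(t_1/y)\,\mathbb EY+2(\mathbb EY)^2 .$$
So $\bar\mu\,\mathbb EY^2/T=\tilde O(1)$. The kept arm receives at most $(T-Y)^+\le T-Y+Y^2/T$ pulls. Therefore
$$q(R_T-N)\le\mathbb E[\mu\tau;\tau<\infty]-\bar\mu\,\mathbb E[\tau;\mathcal T]+q(T\bar\mu-N)+\tilde O(p). \tag{14}$$
Up to a negligible term, the first expectation is at most $\mathbb E[\mu(\tau\wedge n_0)]+\mathbb E[\mu\tau;\mathcal T]$.

**Screening.** By Wald's identity, $\mathbb E[\mu(\tau\wedge n_0)]$ is an expected number of failures. There is at most one initial failure and one more per gate passed. An arm that passes all $m$ gates adds at most $\lceil3t_0\rceil$. A discard at gate $k$ forfeits $Z_k$ in conditional mean. Proposition 1(a), Lemma 2 and (2) give
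$$\mathbb E[\mu(\tau\wedge n_0)]+\mathbb E\big[Tx;\min_{k\le m}Z_k<1\big]\le Tv(y)+\tilde O(p\mathcal E).$$

**Verification.** The remaining costs in (13) and (14) are at most
$$\mathbb E[(\mu-\bar\mu)\tau;\mathcal T]+\mathbb E[N\theta^-;\tau^\star<\infty]+\mathbb E[N\theta^+;\tau^\star=\infty].$$
On $\mathcal T$ we have $(\mu-\bar\mu)\tau=(\gamma+\theta+O(\eta'))\tau^\star$. Arms with $|\theta|>\theta_0$ contribute negligibly. The rest contribute at most
$$\alpha p(1+O(\eta'))V_{1+C|\theta|}(\tau^\star)=pbN^{1/3}+\tilde O(p\mathcal E).$$
Substituting into (14) and dividing by $q$ proves the upper bound.

### D.2 Lower bound

Fix a policy with $R_T\le N+bN^{1/3}$; otherwise there is nothing to prove. We may assume that arms are opened in order. Let $K$ be the number opened, and let $n_a$ be the total number of pulls of arm $a$. Each first pull costs $\mathbb E\mu$, so $p\,\mathbb EK=O(1)$.

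Let $\mathcal G_a$ contain the policy's random seed and the means and outcome sequences of all arms except $a$. It determines $\{a\le K\}$. Given $\mathcal G_a$, the count $n_a$ is a stopping time for the outcomes of arm $a$. Put $I_a=I(n_a)$ and
$$r_a=\min\{(\mu_a-y)^+,y\}\,n_a+x_a(T-n_a).$$
Since $\mathbb E\sum_{a\le K}Tx_a=Tv(y)\,\mathbb EK$, we have the identity
$$R_T-N=\mathbb E\sum_{a\le K}\big[(\mu_a-2y)^+n_a+r_a-Tv(y)\big]. \tag{15}$$

Note that $r_a\ge(1-1/N)Tx_aI_a$. Applying Proposition 1(b) with $\delta=\delta_0$ leaves a fraction $\delta_0/2$ of each $r_a$ unused. Together with (2), this gives
$$\mathcal R:=\mathbb E\sum_{a\le K}r_a=O(D+N^{1/3}). \tag{16}$$
For distinct opened arms, $n_a+n_{a'}\le T$ gives
$$r_a+r_{a'}\ge T\min(x_a,x_{a'}). \tag{17}$$

**Charges.** Put $\eta=\omega^2N^{-1/3}$, $H=t_1/y$ and $W_a=\mathbf 1\{|\theta_a|\le\theta_0\}$. Call an arm *good* if $\mu_a\le y(1+\eta)$. Let $B<B'$ be the first two good indices, and let $a^+$ be the first good index after $a$.

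Let $\rho_a$ count the pulls of $a$ before $a^+$ is opened. Set $\rho_a=\infty$ if $a^+$ is never opened. Given $\mathcal G_a$, this is a stopping time. Put $\tilde I_a=I(n_a\wedge\rho_a)\ge I_a$. For $a\le B\wedge K$, define the verification charge
$$
\ell_a=W_a(1-\tilde I_a)\times\begin{cases}x_{a^+}\min(\rho_a,H)+(1-2\eta)T\min(x_a,x_{a^+}),&\rho_a<\infty,\\ \min(N\theta_a^+,t_1),&\rho_a=\infty.\end{cases}
$$

Screening charges must be discounted to avoid double counting. Let $n_i(a)$ count the pulls of arm $i$ before $a$ is opened. For $a\le K$, define
$$
Q_a=1+\begin{cases}y\min\{\eta T,\ \sum_{i<a}W_i\min(n_i(a),H)\},&a\le B,\\ W_B\,[\,y\min(n_B(a),H)+Tx_B\,],&B<a\le B',\\ 0,&a>B'.\end{cases}
$$
Each $Q_a$ is $\mathcal G_a$-measurable and uniformly $o(N)$. The screening charge is $e_a=(Tx_a-Q_a)^+I_a$.

**The charges are covered.** The number of arms before $B$ with $W_a=1$ is geometric with ratio $O(\theta_0)$. So $\sum_{a\le B}W_a\le\omega/3$ outside a negligible event. That event can be ignored, since all charges are polynomial in $N$. We claim that off this event,
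$$\sum_{a\le K}r_a\ge\sum_{a\le K}e_a+\sum_{a\le B\wedge K}\ell_a+\tfrac12N\eta\,\mathbf 1\{K<B\}. \tag{18}$$

Suppose $K<B$. The left side is at least $N\eta$. Every $e_a$ is zero, and $\sum\ell_a\le\omega t_1/3\le N\eta/2$.

Now suppose $B\le K$, and put $U=\sum_{a<B}W_a\min(\rho_a,H)$. Then $U\le\min(\eta T,T-n_B)$, $Q_B=1+yU$ and $\sum_{a<B}\ell_a\le x_BU$. Whenever $I_a=1$, we have $x_a(T-n_a)\ge Tx_a-1$. It follows that
$$x_B(T-n_B)\ge x_BU+e_B, \tag{19}$$
and that $x_a(T-n_a)\ge e_a$ for every opened arm. It remains to cover $\ell_B$, which vanishes if $I_B=1$. There are three cases.

- If $K<B'$, every opened arm has $\mu_a\ge\mu_B$. The first terms of the $r_a$ then sum to at least $N\theta_B^+\ge\ell_B$.
- If $B'\le K$ and $I_{B'}=1$, then $x_{B'}(T-n_{B'})\ge\max\{\ell_B,Tx_{B'}-1\}$. This is at least $\ell_B+e_{B'}$, because $\ell_B\le Q_{B'}-1$.
- If $B'\le K$ and $I_B=I_{B'}=0$, put $U'=\min(\rho_B,H)\le T-n_{B'}$. In place of (19), use
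$$x_B(T-n_B-U)+x_{B'}(T-n_{B'}-U')\ge(1-2\eta)T\min(x_B,x_{B'}).$$

This proves (18).

**Screening charges.** Condition on $\mathcal G_a$, with $a\le K$. By Lemma 3, the mean of $e_a$ is at least $1-CQ_a/N$ times the mean of $Tx_aI_a$. Proposition 1(b) and (2) then give
$$\mathbb E[(\mu_a-2y)^+n_a+e_a\mid\mathcal G_a]\ge Tv(y)-CpDQ_a/N-\tilde O(p\mathcal E).$$
By independence,
$$p(y/2)\,\mathbb E\sum_{a\le K}(Q_a-1)=\mathbb E\sum_{a\le K}(Q_a-1)\mathbf 1\{\mu_a\le y/2\}.$$
Only $B$ and $B'$ contribute on the right. The first contributes at most $2r_B$. The second contributes at most $2r_{B'}+T\min(x_B,x_{B'})$. By (17), $p\,\mathbb E\sum_{a\le K}Q_a=O(1+\mathcal R)$. Using (16),
$$\mathbb E\sum_{a\le K}\big[(\mu_a-2y)^+n_a+e_a-Tv(y)\big]\ge-\tilde O(\mathcal E). \tag{20}$$

**Verification charges.** The event $\{a\le B\wedge K\}$ and the variables $\theta_a,\rho_a,\tilde I_a$ depend only on the seed, the index $a^+$ and the arms before $a^+$. They are therefore independent of $\mu_{a^+}$, which has the law of a good arm. That law satisfies
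$$\mathbb Ex_{a^+}=\gamma y(1+O(\eta+y)),\qquad\mathbb E\min(z,x_{a^+})\ge z(1-Cz/y-C\eta)\quad(0\le z\le\theta_0y).$$
In expectation, $\ell_a$ is thus at least
$$(1-C\eta-Cy)\,W_a(1-C|\theta_a|)(1-\tilde I_a)\,\bar\Lambda(\theta_a,y\rho_a).$$

Given $\mathcal G_a$, build a test as follows. Wait for $\lceil1/y\rceil$ pulls, which determine $\tilde I_a$. If $\tilde I_a=0$, discard at pull $\rho_a\vee\lceil1/y\rceil$. If $\tilde I_a=1$, run $\tau^\star$ on the subsequent outcomes.

Waiting adds $O(1)$ to the integrated loss. The second branch adds $O(\pi_aN^{1/3})$, where $\pi_a=\sup_{z\le2y}\mathbb E[\tilde I_a\mid\mathcal G_a,\mu_a=z]$. Applying Proposition 2 to this test gives
$$\mathbb E\sum_{a\le B\wedge K}\ell_a\ge p\,\mathbb E\sum_{a\le B\wedge K}\big[bN^{1/3}-C\pi_aN^{1/3}-\tilde O(\mathcal E)\big].$$
Wald's identity gives $p\,\mathbb E[B\wedge K]=(1-O(\eta))\Pr(B\le K)$. Lemma 3 gives
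$$p\,\mathbb E\sum_{a\le B\wedge K}\pi_a\le C\Pr(B\le K,\ \mu_B\le y/2,\ \tilde I_B=1).$$

On the last event, either $I_B=1$ or $B'\le K$. In the first case $r_B\ge N/3$. In the second case, $\mu_{B'}\le y/2$ independently with probability bounded below, and then $r_B+r_{B'}\ge N/2$ by (17). The probability is therefore $O(\mathcal R/N)$. By (16),
$$\mathbb E\sum_{a\le B\wedge K}\ell_a\ge bN^{1/3}\Pr(B\le K)-\tilde O(\mathcal E). \tag{21}$$

Combine (15), (18), (20) and (21). Since $N\eta/2\ge bN^{1/3}$, we obtain $R_T\ge N+bN^{1/3}-\tilde O(\mathcal E)$. ∎

## E Proof of Theorem 2: Greedy Host

In this appendix, take $y=y_T$ and $N=N_T$ in all definitions. Thus $\mathbb EZ_1=Tv(y)=1$ and $p\asymp1/N$. The monotonicity claims of Lemma 1 hold for any prior. Integrating the two-sided tail bound gives $\mathbb E[\mu^j(1-\mu)^{s-1}]\asymp s^{-j-\alpha}$ for each fixed $j\ge0$. Hence
$$\Pr(S_1>s)\asymp s^{-\alpha},\qquad\mathbb E[\mu^2\mid S_1]\le CS_1^{-2}. \tag{22}$$

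**Lower bound.** Inequality (8) holds with $m=0$ under the tail bound alone. The correlation argument of Appendix B gives $\mathbb E[Z_1;n'\ge S_1]\le\Pr(n'\ge S_1)$. Thus
$$\mathbb E[(\mu-2y)^+n+TxI(n)]\ge1-\tilde O(p+y).$$
Insert this into (15), using $r_a\ge(1-1/N)Tx_aI_a$. If $R_T\le N$, then $\mathbb EK=O(N)$, and the bound follows.

**The override.** The override examines arms in order and uses only its own pulls. It discards an arm at the first of these times, denoted $\tau$:

1. its first failure, if $Z_1<1$;
2. failure number $\lceil2\omega^2\rceil$, if that occurs within $\omega^2/y$ pulls;
3. pull $n_1=\lceil N^{2/3}/y\rceil$, if there are more than $n_1y$ failures.

Put $\bar D=D+N^{2/3}$. For every integer $s$ we have $\mathbb E\zeta_1\le\Pr(S_1>s)+sy$. Taking $s\asymp y^{-1/(\alpha+1)}$ gives $\mathbb E\zeta_1=O(pD)$.

Up to negligible probability, rule 2 discards every arm with $\mu>4y$ and no arm with $\mu\le y$. Rule 3 errs with negligible probability unless $|\theta|\le\omega N^{-1/3}$. Counting failures up to pull $\omega^2/y$, and pulls thereafter, gives
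$$\mathbb E[\mu(\tau-S_1);\tau<\infty]\le2\omega^2\,\mathbb E\zeta_1+O(pN^{2/3})=\tilde O(p\bar D). \tag{23}$$
The two expectations in (13) are also $\tilde O(p\bar D)$. In particular $q=\Pr(\tau=\infty)\ge p(y/2)/2$. Since $\mathbb E[\mu S_1]=1$, (13) and (23) yield
$$\mathbb E[\mu\tau;\tau<\infty]/q+T\bar\mu\le N+\tilde O(\bar D). \tag{24}$$

**The host.** In each round, the greedy host has expected loss no larger than that of any arm chosen from the history. We use the following comparator. Let $a$ be the override's current arm, and put $j_a=\lceil a^{1/(\alpha(\alpha+1))}\rceil$. Until $a$ has received $j_a$ override pulls, choose the earlier arm with the largest $S_1$, or arm 1 if $a=1$. After that, choose $a$.

Bound (24) covers all override pulls and all comparator plays of the kept arm. The remaining host rounds precede one of two kinds of override pull. The expected number of host rounds before each override pull is less than $1/\varepsilon$, independently of the search.

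*The first $j_a$ pulls of arm $a$.* By (22), the largest of $a-1$ first-failure times has inverse second moment $O(a^{-2/\alpha})$. The comparator's failure probability therefore has second moment $O(a^{-2/\alpha})$. The search reaches arm $a$ with probability $(1-q)^{a-1}$. By Cauchy–Schwarz, these rounds cost at most
$$\frac C\varepsilon\sum_aj_a\,a^{-1/\alpha}(1-q)^{(a-1)/2}=O\big(\varepsilon^{-1}q^{-\alpha/(\alpha+1)}\big)=O(D/\varepsilon).$$

*Later pulls of an arm that is eventually discarded.* By (22) and (23),
$$\mathbb E[\mu\tau;\,j_a<\tau<\infty]\le C\Pr(S_1>j_a)+C\Pr(Z_1\ge1)+\tilde O(p\bar D)\le Ca^{-1/(\alpha+1)}+\tilde O(p\bar D).$$
Multiplying by $(1-q)^{a-1}/\varepsilon$ and summing over $a$ gives $\tilde O(\bar D/\varepsilon)$.

Adding both costs to (24) completes the proof. ∎
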